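# Exact Almost Sure Rates for the Eigenvector Empirical Spectral Distribution of Wigner Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $W_n$ be the normalized corners of one infinite Wigner array with four moments off the diagonal and two on it. Let $D_n$ be the Kolmogorov distance between the semicircle law and the eigenvector empirical spectral distribution of $W_n$ at a deterministic unit vector $x_n$. For $0<r<1/2$ we find necessary and sufficient moment conditions under which, for every sequence $(x_n)$, $D_n=o(n^{-r})$ almost surely. With eight moments the best exponent is $3/8$. For real entries and vectors, or complex entries with $EX_{12}^2=0$, and under a delocalization condition on $(x_n)$, we prove that the almost sure fluctuations are those of an explicit Gaussian field. This gives the exact almost sure order of $D_n$, which ranges from $\sqrt{\log\log n/n}$ to $\sqrt{\log n/n}$ according to the sequence. In the same two symmetry classes we obtain laws of the iterated logarithm with explicit constants, both for the first coordinate vector and for normalized initial segments of a fixed sequence of moderate growth.

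**Keywords:** Wigner matrices, Eigenvectors, Minor process, Law of the iterated logarithm, Convergence rate

## 1 Introduction and main results

Let $(X_{ab})_{a,b\ge1}$ be an infinite Hermitian array whose entries on and above the diagonal are independent. The entries above the diagonal are identically distributed, and so are those on it. We always assume

**(C1)** $EX_{11}=EX_{12}=0$, $\ E|X_{12}|^2=1$, $\ EX_{11}^2<\infty$, $\ E|X_{12}|^4<\infty$.

The Wigner matrices $W_n=n^{-1/2}(X_{ab})_{a,b\le n}$ then live on one probability space. Let $\lambda_i$ and $q_i$ be the eigenvalues and orthonormal eigenvectors of $W_n$. For deterministic unit vectors $x_n\in\mathbb C^n$, the eigenvector empirical spectral distribution (VESD) is
$$H_n(t)=\sum_{i=1}^n|q_i^*x_n|^2\,I(\lambda_i\le t).$$
With $F$ the semicircle distribution function, put
$$D_n=\sup_t|H_n(t)-F(t)|,\qquad Y_n=\sqrt n\,(H_n-F).$$

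Silverstein [22] used the fluctuations of the VESD to measure how close a matrix of eigenvectors is to Haar measure. For Wigner matrices, Bai and Pan [1] proved that $H_n\to F$ and obtained a central limit theorem for analytic test functions. Bao, Pan and Zhou [4] proved convergence to a Brownian bridge for delocalized vectors and subexponential entries matching four Gaussian moments. Further limit theorems in distribution are in [12, 14].

Less is known about the behavior along the whole sequence. Xia and Bai [26] state the almost sure rate $O(n^{-1/6})$ under eight moments. Their simulations suggest that the true rate is $n^{-1/2}$ and does not depend on the unit vector. When all moments are finite, the isotropic local law [6] gives $O(n^{-1/2+\varepsilon})$. For sample covariance matrices, Xi, Yang and Yin [25] obtained this last rate under eight moments.

Exact almost sure laws are known for the extreme eigenvalues of $W_n$ [21, 3], and the joint fluctuations of the spectra of the $W_n$ were found in [7]. We know of no result that identifies the almost sure order of $D_n$, even for Gaussian entries. This paper addresses that question. The first theorem concerns arbitrary unit vectors.

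**Theorem 1.** *Assume (C1) and let $0<r<1/2$. Then $n^rD_n\to0$ almost surely for every deterministic sequence $(x_n)$ if and only if*
$$E|X_{11}|^{2/(1-2r)}<\infty\quad\text{and}\quad E|X_{12}|^{p(r)}<\infty,\qquad p(r)=\max\Big\{\frac4{1-r},\frac2{1-2r}\Big\}.$$

At the scale $n^{-1/2}$ we need two more conditions. Vectors are padded with zeros when necessary, $M$ always runs over the powers of $2$, and the intervals $[M,2M)$ are called blocks.

**(C2)** Either the entries and the vectors are real ($\beta=1$), or $EX_{12}^2=0$ ($\beta=2$).

**(C3)** For some $p\ge4$ and $\gamma>0$ we have $E|X_{12}|^p+E|X_{11}|^{p/2}<\infty$ and
$$\sum_a\max_{M\le n<2M}|x_n(a)|^p=O(M^{-\gamma}).$$

For $p=4$, condition (C3) asks for no moments beyond (C1). It then holds, for example, whenever $\|x_n\|_\infty=O(n^{-1/4-\varepsilon})$.

Let $U_k$ be the Chebyshev polynomials of the second kind, and put $\phi_k(t)=\int_{-\infty}^tU_k(y/2)\,dF(y)$ for $k\ge1$. These functions vanish outside $(-2,2)$ and satisfy $|\phi_k|\le1/k$. On $[-2,2]$,
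$$\phi_1(t)=-\frac{(4-t^2)^{3/2}}{6\pi},\qquad \phi_2(t)=-\frac{t(4-t^2)^{3/2}}{8\pi}.$$
Let $g_{k,n}$ be centered jointly Gaussian variables with
$$Eg_{k,n}g_{l,m}=\delta_{kl}\,|x_n^*x_m|^2\,(n/m)^{(k-1)/2},\qquad n\le m.\tag{1.1}$$
Put $K_{ab}=EX_{ab}|X_{ab}|^2$ for $a\ne b$ and $K_{aa}=0$. The numbers $\kappa_n=x_n^*Kx_n/n$ are bounded. Define
$$\Gamma_n=\sqrt{2/\beta}\,\sum_{k\ge1}g_{k,n}\phi_k+\kappa_n\phi_3 .\tag{1.2}$$
For each $n$, the series $\sum_kg_{k,n}\phi_k$ is a Brownian bridge composed with $F$. We call such a process a *bridge*.

**Theorem 2 (transfer principle).** *Assume (C1)–(C3). Let $\Phi_n$ be real functionals on the bounded Borel functions on $\mathbb R$, Lipschitz in the supremum norm with constants $n^{o(1)}$. Then $\limsup\Phi_n(Y_n)$ and $\limsup\Phi_n(\Gamma_n)$ are almost surely equal to the same constant in $[-\infty,\infty]$.*

The next theorem gives the rate in terms of the sequence $(x_n)$. For $n\in[M,2M)$ put
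$$\omega_n=E\max_{M\le m<2M}g_{1,m}.$$
This is the Gaussian width of the set of matrices $x_mx_m^*$ in the block.

**Theorem 3.** *Assume (C1)–(C3). There is an absolute constant $C_0$ such that, almost surely,*
$$\frac1{C_0}\le\limsup_{n\to\infty}\frac{\sqrt n\,D_n}{\omega_n+\sqrt{\log\log n}}\le C_0,\qquad \limsup_{n\to\infty}\sqrt{\frac n{\log n}}\,D_n\le\frac1{\sqrt\beta}.$$
*The last inequality is an equality if $\sup_{m>n}|x_m^*x_n|\to0$.*

**Theorem 4.** *Assume (C1) and (C2). Let $x_n=\sigma_n^{-1/2}(\zeta_1,\dots,\zeta_n)^T$ for a fixed sequence with $\sigma_n=\sum_{a\le n}|\zeta_a|^2\asymp n$ and $\zeta_n=O(n^{1/2-\gamma})$ for some $\gamma>0$. Almost surely, $\sqrt{\beta/2}\,Y_n/\sqrt{2\log\log n}$ is relatively compact in the supremum norm, with cluster set*
$$\Big\{f\circ F:\ f\text{ absolutely continuous},\ f(0)=f(1)=0,\ \int_0^1f'^2\le1\Big\}.$$
*Moreover, almost surely,*
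$$\limsup_{n\to\infty}\sqrt{\frac n{\log\log n}}\,D_n=\frac1{\sqrt\beta},\qquad \liminf_{n\to\infty}\sqrt{n\log\log n}\;D_n=\frac\pi{2\sqrt\beta}.$$

These are the analogues for eigenvectors of the laws of Finkelstein [15], Chung and Smirnov [11], and Mogul'skii [20] for independent samples. For a coordinate vector, which violates (C3), the constant is different and involves the fourth moment.

**Theorem 5.** *Assume (C1) and (C2), and let $x_n=e_1$. Almost surely,*
$$\limsup_{n\to\infty}\frac{nD_n^2}{2\log\log n}=\max_{[-2,2]}\Big\{\frac2\beta\big(F(1-F)-\phi_1^2\big)+\Big(E|X_{12}|^4-1-\frac2\beta\Big)\phi_2^2\Big\}.$$

**Remark.** If all entries have eight moments, Theorem 1 gives $o(n^{-3/8})$, and no larger exponent follows from that assumption. So the rate of [25] does not carry over to Wigner matrices. The two terms in $p(r)$ cross at six moments. The rate $o(n^{-1/6})$ needs exactly $24/5$ moments off the diagonal and three on it.

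**Remark.** The almost sure rate does depend on the unit vectors. One choice in the simulations of [26] is a normalized vector of independent standard normals. If one such sequence serves for all $n$, Theorem 4 gives the rate $\sqrt{\log\log n/n}$. If the vector is redrawn for each $n$, Theorem 3 gives $\sqrt{\log n/n}$. Intermediate rates occur too: if $x_n$ runs through $k\ge2$ columns of a normalized $M\times M$ Hadamard matrix on $[M,2M)$, then $\omega_n\asymp\sqrt{\log k}$.

Section 2 describes the method, and Sections 3–5 prove the theorems. Section 6 contains two auxiliary lemmas, Section 7 lists the known results that we use, and Section 8 carries out the truncation.

*Notation.* The symbol $\|\cdot\|$ is the supremum norm of a function, the Euclidean norm of a vector and the operator norm of a matrix. An event holds with overwhelming probability (w.o.p.) if, for each $\ell$, its probability is at least $1-n^{-\ell}$ for large $n$. We write $\xi\prec\zeta$ if $|\xi|\le n^\varepsilon\zeta$ w.o.p. for each $\varepsilon>0$. Such bounds are uniform in all parameters. The constant $C$ may change from line to line.

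## 2 Proof strategy

Write $z=t+i\eta$ and $\eta_*=\min(\eta,1)$. For bounded $f$, let $P_\eta f$ be its convolution with the Poisson kernel of width $\eta$, and let $\mathcal Sf(z)=\int f(y)(y-z)^{-2}dy$. For a distribution function, $\mathcal Sf$ is the Stieltjes transform. Differentiation in $\eta$ gives
$$P_{\eta_1}f(t)-P_{\eta_2}f(t)=-\frac1\pi\int_{\eta_1}^{\eta_2}\Re\,\mathcal Sf(t+i\eta)\,d\eta.\tag{2.1}$$
The function $s=\mathcal SF$ satisfies $s^2+zs+1=0$ and $|s|\le1$. For $|t|\le2$ we have $|s|\asymp(1+\eta)^{-1}$ and $1-|s|\ge\eta_*/C$. The generating function of the $U_k$ gives
$$\mathcal S\phi_k=(-1)^ks^{k+1}.\tag{2.2}$$

Our smoothing inequality is a form of Pleijel's formula, which was used for spectral measures in [14].

**Lemma 6.** *For any distribution function $H$, $\ |H(t)-P_\eta H(t)|\le2\eta\,|\mathcal SH(t+i\eta)|$.*

*Proof.* For a unit mass at $\lambda\neq t$, $H(t)-P_\eta H(t)=-\alpha/\pi$ with $\alpha=\arctan(\eta/(\lambda-t))$. For $\lambda=t$ this holds with $\alpha=-\pi/2$. Since $|\alpha-\sin\alpha\cos\alpha|\le\pi\sin^2\alpha$, this number differs from $-\pi^{-1}\eta\,\Re(\lambda-z)^{-1}$ by at most $\eta\,\Im(\lambda-z)^{-1}$. Now integrate in $\lambda$. ∎

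Call an $n\times n$ Hermitian matrix $W=n^{-1/2}X$ *regular* if:

- its entries on and above the diagonal are independent and centered, with $EX_{aa}^2\le C$;
- for $a<b$, $E|X_{ab}|^2=1$, $E|X_{ab}|^4\le C$, and $EX_{ab}^2$ does not depend on $a,b$;
- $|W_{ab}|\le d_{ab}=d_{ba}\le\delta_n$, where the $d_{ab}$ are deterministic and $\delta_n\to0$.

For a unit vector $x$, let $H$ be the VESD of $W$ and put
$$G=(W-z)^{-1},\quad s_n=\tfrac1n\operatorname{tr}G,\quad s^H=x^*Gx,\quad \theta=\theta(x)=\max_{a,b}\big(d_{ab}|x_ax_b|+d_{ab}^2|x_a|^2\big).$$
The number $\theta$ measures how far a single entry can move $s^H$. We work on
$$\mathcal D=\{z:\ |t|\le2,\ \eta_0\le\eta\le n^3\},\qquad \eta_0=n^{-0.51}.$$
All our functions of $z$ are bounded by $n^C$ and are $n^C$-Lipschitz. Hence a bound proved for each $z$ with probability $1-n^{-\ell}$, for arbitrary $\ell$, holds simultaneously on $\mathcal D$. For the same reason, the exceptional events can be ignored in expectations.

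**Proposition 7.** *Let $W$ be regular and $\varepsilon,\ell>0$. For large $n$, with probability at least $1-n^{-\ell}$,*
$$|s^H-s|\le C_{\varepsilon,\ell}\,|s|^2\theta+|s|\,n^{\varepsilon-1/2}\eta_*^{-4/5},\qquad z\in\mathcal D.\tag{2.3}$$

Two features matter here. The power of $\eta_*$ is integrable, and $\theta$ carries no factor $n^\varepsilon$.

**Corollary 8.** *In the same setting, $\|H-F\|\le C_{\varepsilon,\ell}\,\theta+n^{\varepsilon-1/2}$ with probability at least $1-n^{-\ell}$. If $\theta\le n^{-1/2}$, $Y=\sqrt n(H-F)$ and $\eta_0\le\eta\le1$, then*
$$\sup_{[-2,2]}|Y-P_\eta Y|\prec\eta^{1/5}+n^{-0.01},\qquad \|(P_\eta Y)'\|\prec\eta^{-1},\qquad \|P_{1/\eta}Y\|\prec\eta.\tag{2.4}$$

*Proof.* By monotonicity, the supremum of $|H-F|$ may be taken over $[-2,2]$. There Lemma 6 bounds the error of smoothing at $\eta_0$ by $C\eta_0$. Since $\|W\|\le n$, we have $\|P_{n^3}(H-F)\|\le Cn^{-2}$. Inserting (2.3) into (2.1) gives the first claim and the first bound in (2.4). The other two bounds follow from $\|Y\|\prec1$ and $\|W\|\prec1$. ∎

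Theorem 1 follows from Corollary 8 and a truncation adapted to $x_n$. For Theorem 2 we compare $\max\Phi_n(Y_n)$ with $\max\Phi_n(\Gamma_n)$ over the whole range $N\le n<N^2$. The error is a small negative power of $N$. This is summable along $N=2^{2^j}$, so no moderate deviation estimate is needed. Theorems 3–5 then reduce to Gaussian computations.

Several tools are borrowed. Expansions of the resolvent in one entry are standard, see [17]. Lemma 12 is a variant of Chatterjee's method for concentration [9]. The smooth maximum and the stability of its derivatives are used as in [10].

## 3 Proof of Theorem 1

### 3.1 Changing one entry

Let $W$ be regular. By Lemma 11, the event
$$\Omega=\Big\{\max_{a,b}|G_{ab}-s\delta_{ab}|\le|s|/10,\quad \max_a\sum_b|W_{ab}|^2\le2\Big\}$$
holds w.o.p. For $e=\{a,b\}$ put
$$u=Gx,\quad v_a=(x^*G)_a,\quad h_a=|u_a|+|v_a|,\quad h_e=h_a+h_b,$$
$$o_e=|G_{ab}|+|G_{ba}|+|W_{ab}|+n^{-1/2},\qquad Z=\sqrt n\,(s^H-s).$$

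For a function $f$ of the matrix, let $f(\xi)$ be its value when $X_{ab},X_{ba}$ are replaced by $\xi,\bar\xi$, where $|\xi|\le\sqrt n\,d_{ab}$. Put $f^e=f(0)$. The symbol $E_e$ integrates $\xi$ against the law of $X_{ab}$. Quantities with no argument or superscript refer to the actual matrix.

Let $\tau_{ab}=EX_{ab}^2$ for $a\ne b$, let $\tau_{aa}=0$, and define
$$A_{ab}=X_{ab}u_b+n^{-1/2}(G_{bb}u_a+\tau_{ab}G_{ba}u_b).$$
We have $u=sx-s(W+s)u$. By Section 7(e), the matrix $(\tau_{ab}G_{ba})$ has norm $O(\eta^{-1}\log n)$. Therefore, for any vector $y$, random or not,
$$\sqrt n\,y^T(u-sx)=-s\sum_{a,b}y_aA_{ab}+s\sqrt n\,(s_n-s)\,y^Tu+O\Big(\frac{|s|\log n}{\sqrt n\,\eta}\|y\|\|u\|\Big).\tag{3.1}$$

On $\Omega$, the Neumann series for a change of the entry $e$ converges geometrically. Indeed, it iterates only a bounded $2\times2$ block of the resolvent, and $\delta_n\to0$. Thus the entries of $G(\xi)$ are $O(1)$, those of $G^e-G$ are $O(|W_{ab}|)$, and the coordinates of $u^e-u$ and $v^e-v$ are $O(|W_{ab}|h_e)$. For $a\ne b$, expansion around $\xi=0$ gives
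$$u_b(\xi)=u_b^e-\frac{\bar\xi G^e_{bb}u^e_a+\xi G^e_{ba}u^e_b}{\sqrt n}+\frac{|\xi|^2}nG_{aa}G_{bb}u_b+O\Big(\frac{|\xi|^2o_eh_e}n+\frac{|\xi|^3h_e}{n^{3/2}}\Big),$$
$$\Delta_e(\xi):=Z(\xi)-Z^e=-\xi v_a^eu_b^e-\bar\xi v_b^eu_a^e+O(n^{-1/2}|\xi|^2h_e^2).\tag{3.2}$$
The last two terms of $A_{ab}$ have $E_e$-mean equal to their value at $\xi=0$, up to $O(n^{-3/2}h_e)$. They therefore cancel the term of order $n^{-1/2}$ in $E_e[\xi u_b(\xi)]$, and
$$A_{ab}(\xi)=\xi u_b^e+O\Big(\frac{(1+|\xi|^2)h_e}{\sqrt n}\Big),\qquad E_eA_{ab}=\frac{E_e\xi|\xi|^2}nG_{aa}G_{bb}u_b+O\Big(\frac{o_eh_e}n\Big).\tag{3.3}$$
On the diagonal we only need
$$|A_{aa}(\xi)|\le C(1+|\xi|)h_a,\qquad |E_eA_{aa}|\le Cn^{-1/2}h_a,\qquad |\Delta_e(\xi)|\le C|\xi|h_a^2.$$

Put $B_e=-s(1-E_e)(\bar x_aA_{ab}+\bar x_bA_{ba})$, with a single term if $a=b$. Taking $y=\bar x$ in (3.1), we get $Z=\sum_eB_e+R$, where $E_eB_e=0$ and
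$$R=-s\sum_{a,b}\bar x_aE_eA_{ab}+|s|\,O\Big(\sqrt n\,|s_n-s||s^H|+\frac{\|h\|\log n}{\sqrt n\,\eta}\Big).\tag{3.4}$$
The double sum is $O(\|h\|)$ by (3.3).

For a family $f=(f_e(\xi))$ write $[f]^2=\sum_eE_e|f_e(\xi)|^2$. Define the linear parts
$$B_e^0(\xi)=-s(\xi\bar x_au_b+\bar\xi\bar x_bu_a),\qquad \Delta_e^0(\xi)=-(\xi v_au_b+\bar\xi v_bu_a),$$
and set both to zero on the diagonal. Off the diagonal, $B_e-B_e^0$ and $\Delta_e-\Delta_e^0$ are bounded by
$$C\big(|\xi||W_{ab}|+n^{-1/2}(1+|\xi|^2)\big)$$
times $(|x_a|+|x_b|)h_e$ and $h_e^2$ respectively. Since $\sum_b(|W_{ab}|^2+1/n)\le3$, we obtain on $\Omega$
$$[B-B^0]\le C\|h\|_\infty,\quad [\Delta-\Delta^0]\le C\|h\|_\infty\|h\|,\quad [B]\le C\|h\|,\quad [\Delta]\le C\|h\|^2.\tag{3.5}$$

### 3.2 Proof of Proposition 7

Fix $0<\varepsilon<1/100$, and suppose for the moment that
$$|s^H(z)|\le2n^\varepsilon\quad\text{w.o.p.}\tag{3.6}$$
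Since $\|u\|^2=\|v\|^2=\Im s^H/\eta\le\eta^{-2}$, we then have $\|h\|\le Cn^\varepsilon|s|\eta_*^{-1/2}$.

Let $u^{(a)}$ be the analogue of $u$ with the $a$th row, column and coordinate deleted. It is independent of row $a$, and the Schur complement formula gives
$$u_b^{(a)}=u_b-\frac{G_{ba}}{G_{aa}}u_a,\qquad u_a=G_{aa}\Big(x_a-\sum_{b\ne a}W_{ab}u^{(a)}_b\Big).$$
Let $\Lambda$ be the maximum over $a$ of the modulus of the last sum. On $\Omega$ we have $|u_a|\le2|s|(|x_a|+\Lambda)$, and hence
$$d_{ab}|u_b^{(a)}|\le4\sqrt\theta+4\delta_n\Lambda,\qquad \|u^{(a)}\|\le\|u\|+C(1+\Lambda)\eta^{-1/2}.$$
Apply Bennett's inequality conditionally on $u^{(a)}$. With probability $1-n^{-\ell}$,
$$\Lambda\le C\big(\sqrt\theta+\delta_n\Lambda+n^{2\varepsilon}(1+\Lambda)(n\eta_*)^{-1/2}\big),$$
where $C=C_{\varepsilon,\ell}$. The terms with $\Lambda$ on the right can be absorbed, and the same argument applies to $v$. So
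$$h_a\le C|s|\big(|x_a|+\sqrt\theta+n^{2\varepsilon}(n\eta_*)^{-1/2}\big).\tag{3.7}$$
By (3.2) and the definition of $\theta$,
$$\sup_{\xi}|\Delta_e(\xi)|\le C\sqrt n\,(d_{ab}h_ah_b+d_{ab}^2h_e^2)\le C\sqrt n\,|s|^2\Big(\theta+\frac{n^{4\varepsilon}}{n\eta_*}\Big).\tag{3.8}$$

Put $\psi=n^{4\varepsilon}|s|\eta_*^{-4/5}$. By (3.4), (3.5), Lemma 11 and $\eta\ge n^{-0.51}$, we have $|R|\le\psi$ and $[B][\Delta]\le\psi^2$ w.o.p. Lemma 12 with $\rho=\sqrt n|s|^2\theta+\psi$ now gives (2.3) with $6\varepsilon$ in place of $\varepsilon$. Since $\theta\le2\delta_n$, it follows that $|s^H(z)|\le2$ w.o.p.

Finally, $\eta|s^H(t+i\eta)|$ is nondecreasing in $\eta$, because $|\partial_\eta s^H|\le\Im s^H/\eta$. So (3.6) holds down to the height $n^{-\varepsilon}\eta$. It is trivial for $\eta\ge1$, and at most $1/\varepsilon$ such steps cover $\mathcal D$. This proves the proposition, and also (3.7) and (3.8) on all of $\mathcal D$. ∎

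### 3.3 Completion of the proof

Assume the moment conditions of Theorem 1 and fix $\delta\in(0,1)$. By Section 8.2, almost surely $W_n$ coincides for large $n$ with a regular matrix for which $\theta(x_n)\le6\delta n^{-r}$. Apply Corollary 8 with $\ell=2$ and $\varepsilon<1/2-r$. It gives $\limsup n^rD_n\le C\delta$ almost surely, with $C$ independent of $\delta$. This proves sufficiency.

Conversely, suppose that $n^rD_n\to0$ almost surely for each sequence. Since $\|W_n\|\to2$, integration by parts gives
$$x_n^*W_nx_n=o(n^{-r}),\qquad \|W_nx_n\|^2-1=o(n^{-r}).$$
Use the first relation for $e_n$, for $(e_{n-1}+e_n)/\sqrt2$ and, if the entries are complex, for $(e_{n-1}+ie_n)/\sqrt2$. It shows that $X_{nn}$ and $X_{n-1,n}$ are $o(n^{1/2-r})$. By the Borel–Cantelli lemma, both have a finite moment of order $2/(1-2r)$.

The second relation with $x_n=e_n$ gives $S_n:=\sum_{a<n}(|X_{an}|^2-1)=o(n^{1-r})$. The $S_n$ are independent, so $\sum_nP(|S_n|>\delta n^{1-r})<\infty$ for every $\delta>0$. The Baum–Katz theorem yields $E|X_{12}|^{4/(1-r)}<\infty$. ∎

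## 4 Proof of Theorem 2

Let $N=2^{2^j}$ and $I_j=[N,N^2)$. For each $j$, Section 8.3 constructs a truncated array. Almost surely, for large $j$, it gives the same matrices $W_n$, $n\in I_j$, as the original array. In this section we use the truncated array, while $K$ and $\kappa_n$ keep their original values. For a constant $0<c\le1/100$, each $W_n$ with $n\in I_j$ is regular and
$$\|x_n\|_\infty\le N^{-c},\qquad \theta(x_n)\le6N^{-c}n^{-1/2},\qquad \big|EX_{ab}|X_{ab}|^2-K_{ab}\big|\le CN^{-c}\quad(a\ne b).\tag{4.1}$$

Fix $\varepsilon>0$, sufficiently small in terms of $c$. We write $\xi=\tilde O(\zeta)$ if $|\xi|\le N^{C\varepsilon}\zeta$ w.o.p. with an absolute constant $C$. Spectral parameters now satisfy $|t|\le2$ and $N^{-\varepsilon}\le|\eta|\le N^\varepsilon$. Negative $\eta$ is allowed because $G(\bar z)=G(z)^*$.

### 4.1 Two minors

Let $n,n'\in I_j$, in either order. Unprimed quantities belong to $(W_n,x_n,z)$ and primed ones to $(W_{n'},x_{n'},z')$. Vectors are padded or cut to the required length. Put $k=\min(n,n')$ and $\varrho=k/\sqrt{nn'}$. By (3.5), (3.7) and (3.8),
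$$\|h\|+[B]+[\Delta]=\tilde O(1),\qquad \|h\|_\infty+\sup_{e,\xi}|\Delta_e(\xi)|=\tilde O(N^{-c}).\tag{4.2}$$

**Lemma 9.** *We have*
$$R=-\kappa_ns^4+\tilde O(N^{-c}),\qquad \sum_eE_e(B_e\Delta'_e)=\frac2\beta\,|x^*x'|^2\frac{(ss')^2}{1-\varrho ss'}+\tilde O(N^{-c}).$$

By (1.1) and (2.2), the main terms are the mean of $\mathcal S\Gamma_n(z)$ and its bilinear covariance with $\mathcal S\Gamma_{n'}(z')$.

*Proof.* We use three estimates. First, let $y_1,y_2$ be deterministic, with norms $O(1)$ and coordinates $O(N^{-c})$. Since $\|y\|^2\theta(y/\|y\|)\le2\|y\|_\infty^2$, Proposition 7 and polarization give
$$y_1^*Gy_2=s\,y_1^*y_2+\tilde O(N^{-c}).\tag{4.3}$$
Second, Lemma 11 and the Cauchy–Schwarz inequality give
$$\frac1m\sum_{a\le m}|G_{aa}-s|^2=\tilde O(N^{-1/5}),\qquad N\le m\le n.\tag{4.4}$$
Third, $\sum_bo_{\{a,b\}}^2=\tilde O(1)$, so $\sum_{b\le m}o_{\{a,b\}}=\tilde O(\sqrt m)$. Hence, for nonnegative vectors $f,f'$,
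$$\sum_{a,b\le m}o_e(f_a+f_b)(f'_a+f'_b)=\tilde O(\sqrt m\,\|f\|\|f'\|).\tag{4.5}$$

*The mean.* The error in (3.4) is $\tilde O(N^{-1/4})$. By (3.3), (4.1), (4.4) and (4.5),
$$\sum_{a,b}\bar x_aE_eA_{ab}=s^2(Kx/n)^*Gx+\tilde O(N^{-c}).$$
The coordinates of $Kx/n$ are $O(n^{-1/2})$, so (4.3) proves the first claim.

*The covariance.* By (3.5) and (4.2), we may replace $B,\Delta'$ by their linear parts. Put $J=\sum_bv'_bu_b$. When $\beta=1$ we have $\tau_{ab}=1$ and $u'=v'$, and when $\beta=2$ we have $\tau_{ab}=0$. In both cases,
$$\sum_eE_e(B^0_e\Delta_e'^0)=s\sum_{a\ne b}\bar x_au_b(u'_av'_b+\tau_{ab}v'_au'_b)=\frac2\beta\,s\,(x^*u')\,J+\tilde O(N^{-c}).$$
By (4.3), $x^*u'=s'x^*x'+\tilde O(N^{-c})$. It remains to prove
$$J=\frac{ss'\,x'^*x}{1-\varrho ss'}+\tilde O(N^{-c}).\tag{4.6}$$

Resample the entry $e$, and let $\nu_e,\nu_e'$ be the moduli of the resulting changes in the entries of $W_n,W_{n'}$. The resolvent identity bounds the change in $J$ by
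$$C\nu_eh_e(|f_a|+|f_b|)+C\nu'_eh'_e(|f'_a|+|f'_b|)+C\|G\|\|G'\|\nu_e\nu'_eh_eh'_e,$$
where $f=G^Tv'$ and $f'=G'u$ have norms $\tilde O(1)$. The row sums of $\nu_e^2$ and $\nu_e'^2$ are at most $8$ w.o.p. So the sum of the squared changes is $\tilde O(N^{-2c})$, and Section 7(c) gives $J-EJ=\tilde O(N^{-c})$.

To find $EJ$, take $y=v'$ in (3.1) and use (4.3):
$$J=ss'\,x'^*x-\frac s{\sqrt n}\sum_{a,b\le n}v'_aA_{ab}+\tilde O(N^{-c}).$$
Split
$$E_e(v'_aA_{ab})=v_a'^eE_eA_{ab}+E_e\big[(v'_a(\xi)-v_a'^e)A_{ab}(\xi)\big].$$
The first terms sum to $\tilde O(1)$ by (3.3). The second term vanishes unless $a,b\le k$, and is $O(n'^{-1/2}h_ah_a')$ if $a=b$. For $a\ne b$,
$$v'_a(\xi)-v_a'^e=-n'^{-1/2}\big(\bar\xi v_b'^eG_{aa}'^e+\xi v_a'^eG_{ba}'^e\big)+O(|\xi|^2h'_e/n').$$
By (3.3), the second term is then
$$-n'^{-1/2}\big\{G'_{aa}v'_bu_b+O\big((o_e+o'_e)h_eh'_e\big)\big\}.$$
Summing with (4.4) and (4.5), we get
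$$n^{-1/2}\sum_{a,b}E_e(v'_aA_{ab})=-\varrho s'J+\tilde O(N^{-1/10}).$$
Thus $(1-\varrho ss')EJ=ss'x'^*x+\tilde O(N^{-c})$. Since $|1-\varrho ss'|\ge N^{-\varepsilon}/C$, this proves (4.6). ∎

### 4.2 Comparison of maxima

Assume first that $\Phi_n(f)$ depends only on the restriction of $f$ to $[-2,2]$. Let $L=N^{o(1)}$ bound the Lipschitz constants on $I_j$.

Take a grid $(t_l)$ in $[-2,2]$ with mesh at most $N^{-2\varepsilon}$ and $O(N^{2\varepsilon})$ points. Put $Q=P_{N^{-\varepsilon}}-P_{N^\varepsilon}$. For $i=(n,l)$ with $n\in I_j$, let
$$y_i=QY_n(t_l),\qquad \tilde y_i=Q\Gamma_n(t_l),$$
with $(\Gamma_n)$ independent of the array. By (2.4), the linear interpolation of $(y_{(n,l)})_l$ is within $N^{-\varepsilon/6}$ of $Y_n$ on $[-2,2]$, w.o.p. The same holds for $\tilde y$ and $\Gamma_n$, since the $1/3$-Hölder norm of a bridge has Gaussian tails.

Compose $\Phi_n$ with linear interpolation, and mollify with a smooth product kernel at scale $N^{-\varepsilon}$. Call the result $\varphi_n$. The mollification costs at most $LN^{-\varepsilon}$, and the partial derivatives of $\varphi_n$ of orders one to three are $O(LN^{2\varepsilon})$. Put
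$$\Psi_j(y)=N^{-\varepsilon}\log\sum_{n\in I_j}\exp\big(N^\varepsilon\varphi_n(y_{(n,\cdot)})\big).$$
This is within $2N^{-\varepsilon}\log N$ of $\max_n\varphi_n$. So, almost surely,
$$\max_{n\in I_j}\Phi_n(Y_n)-\Psi_j(y)\to0,\qquad \max_{n\in I_j}\Phi_n(\Gamma_n)-\Psi_j(\tilde y)\to0.\tag{4.7}$$

Let $\Theta=\chi\circ\Psi_j$, where $\chi$ is a fixed smooth step function. Let $p_n$ be the terms of the sum defining $\Psi_j$, normalized to add up to one. A partial derivative of $\Theta$ of order one, two or three is bounded by $N^{C\varepsilon}\prod p_n$, the product being over the distinct $n$ that occur in its indices. A shift of the argument by at most $N^{-3\varepsilon}$ in each coordinate changes each $p_n$ by a factor at most $2$. Therefore, at every point $w$ and for $m=1,2,3$,
$$\sum_{i_1,\dots,i_m}\ \sup_{\|w'-w\|_\infty\le N^{-3\varepsilon}}|\partial_{i_1}\cdots\partial_{i_m}\Theta(w')|\le N^{C\varepsilon}.\tag{4.8}$$

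Let $\mathfrak m_i$ and $\Sigma_{ik}$ be the means and covariances of $\tilde y$. Integrate $Z=\sum_eB_e+R$ by (2.1), and use Lemma 9 for both $z'$ and $\bar z'$. We get $y_i=\sum_eB_{i,e}+R_i$ with $E_eB_{i,e}=0$. With $\Delta_{i,e}(\xi)=y_i(\xi)-y_i^e$, we also get $[B_i]+[\Delta_i]=\tilde O(1)$ and
$$|R_i-\mathfrak m_i|+\Big|\sum_eE_e(B_{i,e}\Delta_{k,e})-\Sigma_{ik}\Big|+\sup_{e,\xi}|\Delta_{i,e}(\xi)|=\tilde O(N^{-c}).\tag{4.9}$$

For $0<\vartheta<1$ put $w=\mathfrak m+\sqrt\vartheta(y-\mathfrak m)+\sqrt{1-\vartheta}(\tilde y-\mathfrak m)$. Gaussian integration by parts gives
$$2\frac d{d\vartheta}E\Theta(w)=\vartheta^{-1/2}\sum_iE(y_i-\mathfrak m_i)\partial_i\Theta(w)-\sum_{i,k}\Sigma_{ik}E\partial_i\partial_k\Theta(w).$$
Since $E_eB_{i,e}=0$,
$$E\,B_{i,e}\partial_i\Theta(w)=E\,E_e\big[B_{i,e}(\xi)\big(\partial_i\Theta(w(\xi))-\partial_i\Theta(w^e)\big)\big].$$
Both $w(\xi)$ and $w^e$ are within $\tilde O(N^{-c})$ of $w$. So the last difference equals
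$$\sqrt\vartheta\sum_k\Delta_{k,e}(\xi)\Big\{\partial_i\partial_k\Theta(w)+\tilde O(N^{-c})\sum_l\sup|\partial_i\partial_k\partial_l\Theta|\Big\},$$
with the supremum as in (4.8). Sum over $e$, using $\sum_eE_e|B_{i,e}\Delta_{k,e}|\le[B_i][\Delta_k]$. Then (4.8) and (4.9) bound the derivative by $\vartheta^{-1/2}N^{C\varepsilon-c}$. Hence
$$|E\chi(\Psi_j(y))-E\chi(\Psi_j(\tilde y))|\le N^{-c/2}.\tag{4.10}$$

### 4.3 The almost sure statement

For real random variables $S_j$, put
$$\alpha(S)=\inf\Big\{\alpha:\sum_jP(S_j>\alpha)<\infty\Big\}.$$
By (4.10), the sequences $\Psi_j(y)$ and $\Psi_j(\tilde y)$ have the same value of $\alpha$.

If $(S_j)$ splits into finitely many subsequences, each with independent terms, the Borel–Cantelli lemmas give $\limsup S_j=\alpha(S)$ almost surely. Neither side changes under a perturbation $\epsilon_j$ with $\sum_jP(|\epsilon_j|>\delta)<\infty$ for all $\delta>0$. We show that both our sequences are such perturbations.

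Let $m=m_j=\lfloor N^{c/4}\rfloor$, and replace the upper left $m\times m$ corner of the array by zero. By Markov's inequality, this corner has Hilbert–Schmidt norm at most $m^2$, except with probability $O(m^{-2})$. On that event, two applications of the resolvent identity bound the change in $Z$ by
$$m^3\|h\|_\infty^2+m^4n^{-1/2}|\eta|^{-3}=\tilde O(N^{-c}).$$
So the change in $\Psi_j(y)$ is an admissible perturbation. The new variable depends only on the entries with $m_j<\max(a,b)<N^2$, and on the randomization used in the $j$th truncation. These index sets are disjoint when the values of $j$ differ by more than a constant.

For the Gaussian field, realize (1.1) as
$$g_{k,n}=n^{-(k-1)/2}\,\Xi_k(x_nx_n^*,n^{k-1}).\tag{4.11}$$
Here the $\Xi_k(A,t)$ are independent centered Gaussian processes, indexed by Hermitian $A$ and $t>0$, with covariance $\operatorname{tr}(AA')\min(t,t')$. Remove the $m\times m$ corner of $x_nx_n^*$. This changes $\sum_kg_{k,n}\phi_k$ by a bridge multiplied by $\sum_{a\le m}|x_n(a)|^2\le N^{-c}$, and produces the same independence.

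Together with (4.7), this proves the theorem for functionals of the restriction to $[-2,2]$. For general $\Phi_n$ with Lipschitz constants $L_n$, apply that case to $f\mapsto L_n(|f(-2)|+|f(2)|)$. Since $\Gamma_n(\pm2)=0$, monotonicity of $H_n$ gives $L_n\sup_{|t|\ge2}|Y_n(t)|\to0$ almost surely. We may therefore replace $Y_n$ by $Y_nI_{[-2,2]}$, which completes the proof. ∎

## 5 Proofs of Theorems 3, 4 and 5

### 5.1 The Gaussian field

Let $(x_n)$ be any sequence of unit vectors, let $(a_k)$ be bounded, and put $V_n=\sum_ka_kg_{k,n}\phi_k$. By (1.1),
$$E(g_{k,n}-g_{k,m})^2\le E(g_{1,n}-g_{1,m})^2+2\min\{1,k|\log(n/m)|\}.$$
Since $\|\phi_k\|\le1/k$ and $\sum_k(\phi_k(t)-\phi_k(t'))^2\le|t-t'|$, it follows that
$$E(V_n(t)-V_m(t'))^2\le C\big\{E(g_{1,n}-g_{1,m})^2+|t-t'|+|\log(n/m)|^{1/2}\big\}.\tag{5.1}$$
Compare $V_n(t)$ with the sum of three independent processes: $g_{1,n}$, a Brownian motion in $t$, and a fractional Brownian motion of index $1/4$ in $\log n$. The Sudakov–Fernique inequality gives
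$$E\max_{M\le n<2M}\|V_n\|\le C(1+\omega_M).\tag{5.2}$$

We also need a lower bound. Let $\xi_j$ be jointly Gaussian standard variables with pairwise correlations at most $\delta\in(0,1)$. By Slepian's inequality, $\max_{J<j\le2J}\xi_j\ge(1-\delta)\sqrt{2\log J}$ with probability tending to one. Hence
$$\limsup_j\xi_j/\sqrt{2\log j}\ge1-\delta\quad\text{almost surely.}\tag{5.3}$$

**Lemma 10.** *Suppose that $\omega_n=O(1)$, that infinitely many $a_k$ are nonzero, and that $Eg_{k,n}g_{k,m}\le C\sqrt{n/m}$ whenever $n\le m$ and $a_k\ne0$. Then, almost surely, $V_n/\sqrt{2\log\log n}$ is relatively compact with cluster set*
$$\mathcal K=\Big\{\sum_ka_kc_k\phi_k:\ \sum_kc_k^2\le1\Big\}.$$

*Proof.* The set $\mathcal K$ is compact, and it is the Cameron–Martin unit ball of each $V_n$. Apply the Gaussian isoperimetric inequality to the whole block $[2^j,2^{j+1})$ and use (5.2). With probability at least $1-e^{-y^2/2}$, every $V_n$ in the block is within distance $C$ of $y\mathcal K$. Taking $y^2=2(1+\delta)\log j$ shows that the distance from $V_n/\sqrt{2\log\log n}$ to $\mathcal K$ tends to zero.

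Now let $(c_k)$ be a unit vector with finite support in $\{k:a_k\ne0\}$. Integration by parts against the $U_k$ shows that $\sum_kc_kg_{k,n}$ is a fixed continuous linear functional of $V_n$. On $\mathcal K$ this functional has maximum $1$, attained only at $f=\sum_ka_kc_k\phi_k$. Apply (5.3) along $n=q^j$ and let $q\to\infty$. This shows that $f$ is a cluster point. Such $f$ are dense in $\mathcal K$, because $\|\phi_k\|\to0$. ∎

### 5.2 Proof of Theorem 3

By Theorem 2 and the boundedness of $\kappa_n$, we may replace $Y_n$ by $V_n$ with all $a_k=\sqrt{2/\beta}$. Let $S_j$ be the maximum of $\|V_n\|$ over the block with $M=2^j$. Since $|g_{k,n}|\le C\|V_n\|$ for $k=1,2$, (5.2) gives
$$\omega_M/C\le ES_j\le C(1+\omega_M).$$
Gaussian concentration gives $|S_j-ES_j|\le2\sqrt{\log j}$ for large $j$, almost surely. This proves the upper bound in the first claim. It also proves the lower bound if $\omega_M\ge4C\sqrt{\log j}$ for infinitely many $j$. Otherwise, the lower bound follows from (5.3) applied to $g_{2,4^j}$, whose correlations are at most $1/2$.

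The second claim follows from $P(\|V_n\|>y)\le2e^{-\beta y^2}$. Finally, $V_n(0)$ has variance $1/(2\beta)$, and its correlation with $V_m(0)$ is at most $|x_n^*x_m|^2$. So (5.3) gives the case of equality. ∎

### 5.3 Proof of Theorem 4

Condition (C3) holds with $p=4$, because $\sigma_M^{-2}\sum_{a<2M}|\zeta_a|^4=O(M^{-2\gamma})$. For $n\le m$ we have $|x_n^*x_m|^2=\sigma_n/\sigma_m\le Cn/m$. We may therefore write
$$g_{k,n}=O_k\big(\log\sigma_n+\tfrac{k-1}2\log n\big),\tag{5.4}$$
where the $O_k$ are independent stationary Ornstein–Uhlenbeck processes with covariance $e^{-|t-t'|}$. In particular $\omega_n=O(1)$, and Lemma 10 applies with all $a_k=1$.

The set $\mathcal K$ is the one in the theorem, and its largest norm is $1/2$. To transfer the cluster set to $Y_n$, apply Theorem 2 after normalization to the distance from $\mathcal K$, and to minus the distance from each element of a countable dense subset. This also gives the upper limit of $D_n$.

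For the lower limit put $\mathcal B_n=\sqrt{\beta/2}\,\Gamma_n$. By Theorem 2 with $\Phi_n=-\sqrt{\log\log n}\,\|\cdot\|$, it suffices to show
$$\liminf\sqrt{\log\log n}\,\|\mathcal B_n\|=\pi/\sqrt8.\tag{5.5}$$
The mean of $\mathcal B_n$ has bounded Cameron–Martin norm. So by Section 7(h), uniformly in $n$ and for fixed $\alpha>0$,
$$P\big(\|\mathcal B_n\|\le\alpha\pi/\sqrt{8\log j}\big)=j^{-1/\alpha^2+o(1)}.\tag{5.6}$$

Divide the $j$th block into $O((\log j)^{36})$ sets, on each of which $\log n$, $\log\sigma_n$ and $\kappa_n$ vary by at most $(\log j)^{-12}$. Choose a representative $n_0$ in each set. By (5.1), the differences $\mathcal B_n(t)-\mathcal B_{n_0}(t)$ on a set have variance $O((\log j)^{-6})$. By Dudley's bound, their expected supremum is $O((\log j)^{-2})$. Gaussian concentration shows that, almost surely, they are all below $1/\log j$ for large $j$. A union bound in (5.6) over the representatives, with $\alpha<1$, gives "$\ge$" in (5.5).

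For the other inequality take $n_j=j^j$, so that $\log\log n_j\sim\log j$. In (4.11), remove the $n_{j-1}\times n_{j-1}$ corner of $x_{n_j}x_{n_j}^*$. The resulting fields are independent, and they differ from $\mathcal B_{n_j}$ by a bridge multiplied by $O(1/j)$. The probability that this difference exceeds $j^{-1/2}$ is summable. Now (5.6) with $\alpha>1$ and the second Borel–Cantelli lemma complete the proof. ∎

### 5.4 Proof of Theorem 5

Condition on the first row. Put $\zeta_a=X_{a+1,1}$, $\sigma_n=\sum_{a\le n}|\zeta_a|^2$ and $b_n=(\sigma_n-n)/\sqrt n$. Almost surely, $b_n=O(\sqrt{\log\log n})$ and $\zeta_n=o(n^{1/4})$. So the array $(X_{a+1,b+1})$ and the sequence $(\zeta_a)$ satisfy the hypotheses of Theorem 4.

Let $\hat Y_n$ be their fluctuation process and $\hat Z=\mathcal S\hat Y_n$. By (4.1) and Proposition 7, for each $\varepsilon>0$, almost surely $|\hat Z|\le n^\varepsilon\eta_*^{-4/5}$ on $\mathcal D$ for large $n$.

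Let $H$ be the VESD of $n^{-1/2}(X_{ab})_{a,b\le n+1}$ at $e_1$. Then $\|H-F\|=D_{n+1}+O(1/n)$. The Schur complement formula reads
$$1/\mathcal SH=n^{-1/2}X_{11}-z-(1+n^{-1/2}b_n)(s+n^{-1/2}\hat Z).$$
Consequently, on $\mathcal D$,
$$\sqrt n(\mathcal SH-s)=s^2(\hat Z+b_ns-X_{11})+O\big(|s|^2n^{2\varepsilon-1/2}\eta_*^{-8/5}\big).$$
For small $\varepsilon$, the integral of the error over $\eta\ge\eta_0$ tends to zero. Define, for $|t|\le2$,
$$\mathcal T_nf(t)=-\frac1\pi\int_{\eta_0}^{n^3}\Re\,(s^2\mathcal Sf)(t+i\eta)\,d\eta.$$
Then (2.1), (2.2) and Lemma 6 give, uniformly on $[-2,2]$,
$$\sqrt n(H-F)=\mathcal T_n\hat Y_n+b_n\phi_2+X_{11}\phi_1+o(1).$$

Since $|\mathcal Sf|\le\pi\|f\|/\eta$, the operator $\mathcal T_n$ has norm $O(\log n)$. Theorem 2, applied conditionally, therefore lets us replace $\hat Y_n$ by its Gaussian field when we compute the upper limit. By (2.2), $\mathcal T_n\phi_k=(P_{\eta_0}-P_{n^3})\phi_{k+2}$. The smoothing can be removed by the Hölder bound for bridges, and bounded terms can be dropped. We are left with
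$$b_n\phi_2+\sqrt{2/\beta}\,\sum_{k\ge1}g_{k,n}\phi_{k+2},$$
where $g_{k,n}$ is given by (5.4) and the $O_k$ are independent of the first row.

Replacing $\sigma_n$ by $n$ in (5.4) changes the coefficients by independent normals with a common variance $O(n^{-1/3})$. This changes the series by $o(1)$ almost surely. By Strassen's theorem,
$$b_n=(E|X_{12}|^4-1)^{1/2}\,O_0(\tfrac12\log n)+o(\sqrt{\log\log n}),$$
with a further independent Ornstein–Uhlenbeck process $O_0$.

The resulting field is $V_n$ for the sequence $x_n=e_1$, with $a_1=0$, $a_2^2=E|X_{12}|^4-1$ and $a_k^2=2/\beta$ for $k\ge3$. Lemma 10 applies, and
$$\max_{f\in\mathcal K}\|f\|^2=\max_t\sum_ka_k^2\phi_k(t)^2.$$
Since $\sum_k\phi_k^2=F(1-F)$, this is the stated constant. ∎

## 6 Appendix I

The next lemma is a weak local law for entries as large as $o(1)$. Its proof uses the continuity argument of [13]. A sharper averaged law under four moments is in [16].

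**Lemma 11.** *Let $W$ be regular, $z\in\mathcal D$ and $\mu_a=\max_b|W_{ab}|$. Then $\Omega$ holds w.o.p., and*
$$\sum_a\mu_a^4\prec1,\qquad G_{aa}-s\prec\mu_a+n^{-1/10},\qquad s_n-s\prec n^{-3/4}\eta_*^{-5/4}.$$

*Proof.* Bennett's inequality gives the bound on row sums in $\Omega$, and also $\sum_{a,b}|W_{ab}|^4\prec1$.

*Stability.* For $|t|\le2$, the number $(s-1/s)^2=z^2-4$ has nonpositive real part and modulus at least $2\eta$. Since $\Im(-1/s)\ge\Im s$, we get $\Im(-1/s)\ge|s-1/s|/3$. Thus $|w-1/s|\ge|s-1/s|/3$ whenever $\Im w>0$. For such $w$ it follows that
$$|w-s|\,(|w-s|+\sqrt\eta)\le7\,|1+zw+w^2|.\tag{6.1}$$

*Quadratic forms.* Let $A=G^{(ab)}$ be the resolvent with rows and columns $a,b$ deleted, where $a=b$ is allowed. Let $w_a,w_b$ be the corresponding columns of $W$, with these coordinates deleted. Condition on $A$ and suppose that its entries are bounded by $3$. We claim that, with probability $1-n^{-\ell}$,
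$$|w_a^*Aw_b-\delta_{ab}n^{-1}\operatorname{tr}A|\le C_\ell(\mu_a+\mu_b)+n^{-1/9}.\tag{6.2}$$

Write $w_a=w_a'+w_a''$, where $w_a'$ is obtained by discarding the coordinates larger than $n^{-1/8}$ and centering. Each coordinate is discarded with probability $O(n^{-3/2})$. So, with probability $1-n^{-\ell}$, at most $C_\ell$ are discarded, and $\|w_a''\|_1\le C_\ell\mu_a+Cn^{-5/8}$.

The rows and columns of $A$ have squared norms at most $3/\eta$. By Bennett's inequality, the coordinates of $Aw_b'$ and $A^*w_a'$, and the partial sums defining them, are $\prec n^{-1/8}$. Burkholder's inequality then gives the same bound for $w_a'^*Aw_b'$ if $a\ne b$, and for its off-diagonal part if $a=b$. The diagonal part differs from $n^{-1}\operatorname{tr}A$ by a quantity $\prec n^{-1/4}$, again by Bennett's inequality. The terms containing $w''$ are bounded through $\|w''\|_1$. This proves (6.2).

*Entries.* We use $|\operatorname{tr}G-\operatorname{tr}G^{(a)}|\le1/\eta$ and the identities
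$$\frac1{G_{aa}}=W_{aa}-z-w_a^*G^{(a)}w_a,\qquad G_{ab}=-G_{aa}G^{(a)}_{bb}\big(W_{ab}-w_a^*G^{(ab)}w_b\big),$$
$$G^{(a)}_{ik}=G_{ik}-G_{ia}G_{ak}/G_{aa}.$$
Suppose that the entries of $G$ and of all $G^{(a)},G^{(ab)}$ are bounded by $3$ at $z$. By (6.2),
$$1/G_{aa}=-z-s_n+\epsilon_a,\qquad |\epsilon_a|\le C_\ell(\mu_a+n^{-1/9})=o(1).$$
So $1+zs_n+s_n^2=n^{-1}\sum_a\epsilon_aG_{aa}=o(1)$, and (6.1) gives $s_n-s=o(1)$. It follows that
$$|G_{aa}-s|\le2|s|(|\epsilon_a|+|s_n-s|),\qquad G_{ab}=o(|s|)\quad(a\neq b).\tag{6.3}$$
The third identity now bounds the entries of all these resolvents by $2$. They are therefore bounded by $3$ within distance $n^{-2}$ of $z$. The supposition is trivial for $\eta\ge1$. Descending in steps of $n^{-2}$ proves that $\Omega$ holds w.o.p.

*The trace.* Resample one entry. Let $V$ be the change in $W$ and $\tilde G$ the new resolvent. Then
$$\operatorname{tr}(G-\tilde G)=\operatorname{tr}(VG^2)-\operatorname{tr}(V\tilde GVG^2).$$
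On $\Omega$, the entries of $\tilde G$ are bounded, $|(G^2)_{ab}|\le2/\eta$, and $\sum_{a,b}|(G^2)_{ab}|^2\le2n\eta^{-3}$. Use the Cauchy–Schwarz inequality and $\sum|W_{ab}|^4\prec1$. The sum of the squared changes is then $\prec(n\eta^{-5})^{1/2}+\eta^{-2}$. By Section 7(c),
$$s_n-Es_n\prec n^{-3/4}\eta_*^{-5/4}.$$

For the mean, let $s_n^{(a)}=n^{-1}\operatorname{tr}G^{(a)}$ and $\epsilon_a'=W_{aa}-w_a^*G^{(a)}w_a+s_n^{(a)}$. This variable is centered given $G^{(a)}$. It has second moment $O(1/(n\eta_*))$ and differs from $\epsilon_a$ by at most $1/(n\eta)$. On $\Omega$,
$$G_{aa}=-(z+s_n^{(a)})^{-1}+O(|\epsilon_a'|).$$
So $E\epsilon_aG_{aa}=O(1/(n\eta_*))$, and
$$|1+zEs_n+(Es_n)^2|\le C/(n\eta_*)+\operatorname{Var}s_n.$$
By (6.1), $|Es_n-s|\le C\big(n^{-1}\eta_*^{-3/2}+\sqrt{\operatorname{Var}s_n}\big)$. This proves the bound on $s_n-s$. The bound on $G_{aa}-s$ follows from (6.3). ∎

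**Lemma 12.** *In the notation of Section 3.1, let $S=\sum_eB_e+R$ with $E_eB_e=0$, and let $\Delta_e(\xi)=S(\xi)-S^e$. Let $\rho,\psi>0$ be deterministic, and let $|R|$, $\sum_e|B_e|$ and $1/\psi$ be at most $n^C$. Suppose that for each $\ell$, with probability $1-n^{-\ell}$,*
$$|R|\le\psi,\qquad [B][\Delta]\le\psi^2,\qquad \sup_{e,\xi}|\Delta_e(\xi)|\le C_\ell\,\rho.$$
*Then, for all $\varepsilon,\ell>0$ and large $n$, $|S|\le C_{\varepsilon,\ell}(\rho+n^\varepsilon\psi)$ with probability $1-n^{-\ell}$.*

*Proof.* We may take $S$ real. Use the hypothesis with a large $\ell'$, and put $\rho'=C_{\ell'}\rho+n^\varepsilon\psi$. For $y\ge0$, let $f$ vanish below $y$, equal $1$ above $y+\rho'$, and be linear in between. Then
$$\rho'P(S>y+\rho')\le ESf(S)=E\Big\{Rf(S)+\sum_eE_e\big[B_e(\xi)\big(f(S(\xi))-f(S^e)\big)\big]\Big\}.$$
On the event of the hypothesis, the expression in braces vanishes unless $S>y-2\rho'$. It is bounded there by $\psi+\psi^2/\rho'\le2n^{-\varepsilon}\rho'$. Hence
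$$P(S>y+\rho')\le2n^{-\varepsilon}P(S>y-2\rho')+n^{C-\ell'}.$$
Iterate this $O(\ell/\varepsilon)$ times, and do the same for $-S$. ∎

## 7 Appendix II

We have used the following known results.

**(a) Bennett's inequality** [8]. Let $\xi_i$ be independent and centered, with $|\xi_i|\le\rho$ and total variance at most $\sigma^2$. Then $|\sum\xi_i|\le C_{\varepsilon,\ell}(\rho+n^\varepsilon\sigma)$ with probability at least $1-n^{-\ell}$.

**(b) Burkholder's inequality** [2]. For martingale differences $\xi_i$ and $q\ge2$, $E|\sum\xi_i|^q\le C_qE(\sum|\xi_i|^2)^{q/2}$.

**(c) The Efron–Stein moment inequality** [8, Chapter 15]. Let $S$ be a function of independent variables, and let $S_e$ be its value after the $e$th variable is resampled. For $q\ge2$, $E|S-ES|^q\le C_qE(\sum_e|S-S_e|^2)^{q/2}$.

**(d) Norms.** Under (C1), $\|W_n\|\to2$ almost surely [2, Chapter 5]. For regular $W$, the matrix Bernstein inequality [24] gives $\|W\|\prec1$.

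**(e) Triangular truncation** [18]. The strictly upper triangular part of an $n\times n$ matrix $A$ has norm at most $C\|A\|\log n$.

**(f) The Baum–Katz theorem** [5]. Let $S_n$ be a sum of $n$ independent copies of a centered variable $\xi$, and let $1/2<\alpha<1$. If $\sum_nP(|S_n|>\delta n^\alpha)<\infty$ for all $\delta>0$, then $E|\xi|^{2/\alpha}<\infty$.

**(g) Strassen's theorem** [23]. Partial sums of independent, identically distributed, centered variables with finite variance can be coupled to a Brownian motion with the same variance, with error $o(\sqrt{n\log\log n})$ almost surely.

**(h) Gaussian processes.** The inequalities of Slepian, Sudakov–Fernique and Dudley, and Gaussian isoperimetry and concentration, are in [19]. For a bridge $B$, Kolmogorov's formula gives $P(\|B\|>y)\le2e^{-2y^2}$, and $\log P(\|B\|\le y)\sim-\pi^2/(8y^2)$ as $y\to0$. By Anderson's inequality and the Cameron–Martin formula, a shift of Cameron–Martin norm $a$ multiplies the latter probability by a factor in $[e^{-a^2/2},1]$.

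## 8 Truncation part

### 8.1 A truncation that preserves moments

Our truncation levels vary from entry to entry and can be low. We therefore truncate in a way that needs no recentering or rescaling. For an entry $\xi$, put
$$\Pi(T)=T^{-k}E|\xi|^kI(|\xi|>T),$$
with $k=2$ off the diagonal and $k=1$ on it.

**Lemma 13.** *If $\Pi(T)\le1$, there is a function $\tilde\xi$ of $\xi$ and of an independent randomization such that*
$$E\tilde\xi=0,\qquad |\tilde\xi|\le2T,\qquad P(\tilde\xi\ne\xi)\le\Pi(T).$$
*It is real if $\xi$ is real. On the diagonal, $E\tilde\xi^2\le E\xi^2$. Off the diagonal, $E\xi^2$ and $E|\xi|^2$ are preserved, and*
$$E|\tilde\xi|^4\le17E|\xi|^4,\qquad \big|E\tilde\xi|\tilde\xi|^2-E\xi|\xi|^2\big|\le10E|\xi|^4/T.$$

*Proof.* Assume $\Pi(T)>0$, since otherwise we take $\tilde\xi=\xi$. Enlarge $\{|\xi|>T\}$ to an event $\mathcal A$ of probability exactly $\Pi(T)$. Then $E(|\xi|^k\mid\mathcal A)\le2T^k$. Put $\tilde\xi=\xi$ outside $\mathcal A$.

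On $\mathcal A$, replace a diagonal entry by its conditional mean $\mu$. Replace an off-diagonal entry by $\mu\pm\nu_1\pm\nu_2$ with independent fair signs. Here $\nu_1,\nu_2\in\mathbb R^2=\mathbb C$ are orthogonal vectors chosen to reproduce the conditional covariance matrix. In both cases $|\tilde\xi|\le2T$. The last two bounds follow from $T^4\Pi(T)\le E|\xi|^4$. ∎

We use independent randomizations for different entries and different truncations. The function $\Pi$ is nonincreasing, and $\Pi(\lambda T)\le\lambda^{-k}\Pi(T)$ for $\lambda\ge1$. For $q>k$ we have $\Pi(T)\le T^{-q}E|\xi|^q$. For $q>k$ and $\alpha,\delta>0$, Fubini's theorem gives
$$\sum_MM^{\alpha q}\,\Pi(\delta M^\alpha)+\sum_nn^{\alpha q-1}\,\Pi(\delta n^\alpha)\le C\,E|\xi|^q.\tag{8.1}$$

### 8.2 Truncation for Theorem 1

For the block $[M,2M)$ and $a,b<2M$, use the levels
$$T_{ab}=\min\Big\{\sqrt\delta\,M^{(1-r)/2},\ \min_{M\le n<2M}\frac{\delta n^{1/2-r}}{|x_n(a)x_n(b)|}\Big\}.$$
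The truncated matrices are regular with $d_{ab}=2T_{ab}/\sqrt n$, and $\theta(x_n)\le6\delta n^{-r}$.

We have $\sum_{a,b}|x_n(a)x_n(b)|^2=\sum_a|x_n(a)|^2=1$. So, for each of the two kinds of entries, the expected number of altered entries over all blocks is at most
$$\sum_M(2M)^k\,\Pi\big(\sqrt\delta M^{(1-r)/2}\big)+\sum_n\Pi\big(\delta n^{1/2-r}\big).$$
This is finite by (8.1), with $q=2k/(1-r)$ and $q=2/(1-2r)$. Almost surely, only finitely many blocks are altered.

### 8.3 Truncation for Theorem 2

By (C1) and (8.1), $\sum_MM^k\Pi(\delta\sqrt M)<\infty$ for each $\delta>0$. Hence the same holds for some sequence $\delta_M\to0$ with $\delta_M\ge1/\log M$.

Decrease $\gamma$ in (C3) so that $c=\gamma/(2p)\le1/100$. For a block $[M,2M)$, put $\alpha_a=\max_{M\le n<2M}|x_n(a)|$. Then $\alpha_a=O(M^{-2c})$. For $a,b<2M$ put
$$T^M_{ab}=\min\Big\{\delta_M\sqrt M,\ \frac{M^{-c}}{\alpha_a\alpha_b},\ \frac{M^{1/4-c/2}}{\max(\alpha_a,\alpha_b)}\Big\}.$$
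For $I_j$, truncate $X_{ab}$ at the minimum of $T^M_{ab}$ over the blocks in $I_j$ with $2M>\max(a,b)$. This level is at least $N^c$ for large $j$. So Lemma 13 gives regularity and (4.1).

It remains to count the altered entries. The first level contributes a finite sum by the choice of $\delta_M$. Off the diagonal, the other two contribute per block at most
$$CM^{cp}\Big(\sum_a\alpha_a^p\Big)^2+CM^{1-p/4+cp/2}\sum_a\alpha_a^p.$$
On the diagonal they contribute at most
$$CM^{cp/2}\sum_a\alpha_a^p+CM^{-p/8+cp/4}\sum_a\alpha_a^{p/2}.$$
By (C3), $p\ge4$ and the Cauchy–Schwarz inequality, both expressions are $O(M^{-\gamma/4})$. Hence, almost surely, no entry is altered for large $j$.
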